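# Regret versus Number of Proximal Iterations in Kalman Filtering under Non-smooth Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter can handle a non-smooth convex regularizer by running a few iterations of the alternating direction method of multipliers (ADMM) per sample, each of which evaluates one proximal operator. This paper determines how the best attainable regret depends on the number $m$ of evaluations, when the regularizer changes over time or acts on a moving state. Over $N$ samples, the optimal regret with one evaluation is of order $\sqrt N$, already in dimension two. With two evaluations it is logarithmic in every fixed dimension, for arbitrary closed convex regularizers. For Lipschitz penalties and for constraints, a Kalman filter with one extra scalar measurement attains a logarithmic bound. With $n$ unknowns and $r\le\sqrt N$ excited directions, the minimax regret is $r+\min\{\sqrt N/m,\sqrt n/m^{3/2}\}$, up to logarithmic factors, for $2\le m\le (r-3)/2$. Consequently, about $\min\{r,\sqrt N/r,(n/r^2)^{1/3}\}$ evaluations per sample are necessary and sufficient to match a filter that solves its subproblems exactly.

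## 1 Introduction

Recursive estimators often have to account for more than the data. Sparsity penalties keep a model small, and constraints keep parameters and states physically meaningful. In embedded applications the time between two samples is fixed, so only a limited number of optimization steps can be spent on these non-smooth terms. It is therefore important to know how many steps are needed.

Without regularization, recursive least squares and the online Newton step have regret $O(n\log N)$ for $n$ unknowns and $N$ samples, with no assumption on excitation [2,3]. A convex regularizer can be included at no cost in regret if the regularized subproblem is solved exactly at each step [4]. For a second-order method, however, this subproblem is a proximal map in an ill-conditioned metric. For a fixed constraint set, recent work based on the reduction in [5] largely or entirely replaces it by Euclidean projections [6,7,8]. For general convex regularizers, online ADMM has regret $O(\sqrt N)$ in the absence of strong convexity [9,10].

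Frascati and Bemporad [1] combined the extended Kalman filter with $n_a$ ADMM iterations per sample, aiming at the speed of the former and the generality of the latter. For linear time-varying models and a convex regularizer, they proved an $O(\sqrt N)$ bound with $n_a=1$ and a covariance matrix frozen after a transient. This leaves open what further iterations achieve, and how many are needed to recover the logarithmic regret of the Kalman filter. They also proposed extending the method to hidden states. In that case the regularizer moves relative to the unknowns, so work done on it at one sample need not be useful at the next.

This paper answers these questions for linear models and time-varying convex regularizers. The analysis covers all deterministic algorithms that evaluate $m=n_a$ proximal operators per sample.

- With one evaluation, the rate $\sqrt N$ cannot be improved, even with two unknowns and Lipschitz regularizers.
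- With two evaluations, the regret is logarithmic in $N$, without excitation, strong convexity or a frozen covariance.
- Further evaluations matter, beyond logarithmic factors, only when the data excite fewer than $\sqrt n$ directions. We give matching upper and lower bounds on their effect.

To our knowledge, no such characterization was available for proximal oracles. Related trade-offs for linear optimization oracles appear in [11].

The proposed filter takes an extragradient step [12,13] and uses the difference of its two subgradients as a fake measurement. Updating a metric along such a difference goes back to Shor's $r$-algorithm [14]. Cutting planes and the online Newton step have been used to obtain logarithmic regret in inverse optimization [15,16]. Our other upper bounds combine continuous exponential weights [3] with an accelerated gradient method [17]. The main lower bound adapts the chain construction of Woodworth and Srebro [18].

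Section 2 defines the problem and Section 3 describes the filter. Section 4 states the regret bounds, and Section 5 constructs three examples that give the lower bounds. Section 6 concludes. The upper bounds are proved in the appendices.

### 1.1 Notation

We write $\|v\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, and $(t)_+=\max\{t,0\}$. The closed unit ball of $\mathbb R^n$ is $\mathcal B$, and $\Pi_P(z)=\arg\min_{u\in\mathcal B}\|u-z\|_{P^{-1}}$. The letter $C$ denotes universal constants, which may change between occurrences.

## 2 Online learning with a limited number of proximal iterations

Let $f_k(x)=\frac12(y_k-c_k^Tx)^2$, where $\|c_k\|\le1$ and $|y_k|\le1$. Let $g_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. A regularized Kalman filter repeatedly minimizes $\frac12\|x-\hat x\|^2_{P^{-1}}+g_k(x)$, where $(\hat x,P)$ summarizes the past data. When ADMM is used for this purpose, it accesses $g_k$ only through

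$$\nu=\operatorname{prox}_{g_k/\rho}(x)=\arg\min_z\ g_k(z)+\frac\rho2\|z-x\|^2. \tag{1}$$

A *call* at $(x,\rho)$ returns $\nu$ and $g_k(\nu)$. A *learner with $m$ calls* is any deterministic algorithm that, at each step $k=0,\dots,N-1$:

1. makes at most $m$ adaptively chosen calls to $g_k$;
2. outputs an arbitrary point $\nu_k\in\mathbb R^n$;
3. receives $(c_k,y_k)$.

Its memory and arithmetic are unrestricted. Assuming that the minimum below is finite, its regret is

$$R(N)=\sum_{k=0}^{N-1}\big(f_k(\nu_k)+g_k(\nu_k)\big)-\min_{u\in\mathcal B}\sum_{k=0}^{N-1}\big(f_k(u)+g_k(u)\big). \tag{2}$$

Loss and regularizer are evaluated at the same point, so the separate constraint regret of [1,9] is not needed. Let $R_m^\star$ be the smallest worst-case regret of a learner with $m$ calls, over all sequences whose regressors $c_k$ span at most $r$ dimensions.

Time-varying regularizers include reweighted $\ell_1$ penalties and constraints that depend on the operating point. They also arise from a *fixed* regularizer $g$ on a moving state. If the state is $T_kx$ with $T_k$ orthogonal, then $g_k(x)=g(T_kx)$, and a call to $g_k$ amounts to a call to $g$. In this case $r$ is the rank of the observability matrix.

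A call also gives the value and the gradient of the Moreau envelope,

$$e_\rho(x)=g_k(\nu)+\frac\rho2\|\nu-x\|^2,\qquad s=\nabla e_\rho(x)=\rho(x-\nu). \tag{3}$$

We use the following standard facts [19]. The envelope is convex, is nondecreasing in $\rho$, satisfies $e_\rho\le g_k$, and has a $\rho$-Lipschitz gradient. Moreover, $s\in\partial g_k(\nu)$.

## 3 Kalman filtering with two proximal iterations

In this section each $g_k$ is either $L$-Lipschitz or the indicator of a closed convex set that meets $\mathcal B$. We take $L\ge3$. This covers $\ell_1$ and group-Lasso penalties and bound constraints.

Set $\rho_k=4(k+1)^2$ and define an $L$-Lipschitz convex function $\tilde g_k\le g_k$ as follows.

- If $g_k$ is Lipschitz, let $\tilde g_k=e_{\rho_k}$ and $s=\rho_k(x-\nu)$.
- If $g_k$ is an indicator, let $\tilde g_k$ be three times the distance to the set, and let $s=3(x-\nu)/\|x-\nu\|$, with $s=0$ if $x=\nu$.

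In both cases a call at $(x,\rho_k)$ provides $s\in\partial\tilde g_k(x)$. For $x\in\mathcal B$ and $d=\|\nu-x\|$ we have $f_k(\nu)-f_k(x)\le 2d+d^2/2$. This is at most $\rho_kd^2/2+4/\rho_k$. In the indicator case $d\le2$, so it is also at most $3d$. Hence

$$f_k(\nu)+g_k(\nu)\le f_k(x)+\tilde g_k(x)+4/\rho_k. \tag{4}$$

The filter rests on the fact that two subgradients give a *quadratic* lower bound. Let $s_1\in\partial\tilde g_k(x)$ and $s_2\in\partial\tilde g_k(x')$, with $x,x'\in\mathcal B$. Put $a=s_2-s_1$ and $\bar s=(s_1+s_2)/2$. Apply the subgradient inequality from $x'$ to $u$, once directly and once passing through $x$. This gives

$$\tilde g_k(u)\ge\tilde g_k(x')+s_2^T(u-x')+\big(a^T(x-u)\big)_+ .$$

For $u\in\mathcal B$, the number $t=a^T(x-u)$ satisfies $|t|\le4L$, so $(t)_+\ge t/2+t^2/(8L)$. Therefore

$$\tilde g_k(u)\ge\tilde g_k(x')+\bar s^T(u-x')-\tfrac12a^T(x'-x)+\frac{\big(a^T(u-x)\big)^2}{8L}. \tag{5}$$

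The last term is the cost of a scalar measurement of $a^Tu$ with value $a^Tx$ and variance $4L$. Algorithm 1 adds this measurement to a Kalman filter with state matrices $A_k$ and process noise covariances $Q_k\succeq0$. The constant parameter of Section 2 corresponds to $A_k=I$, $Q_k=0$.

> **Algorithm 1** (Kalman filter with two proximal iterations)
>
> **Require:** $\hat x_{0|-1}=0$, $P_{0|-1}\succ0$, $L$.
>
> **For** $k=0,1,\dots$, with $x=\hat x_{k|k-1}$ and $P=P_{k|k-1}$:
>
> 1. Call at $(x,\rho_k)$ to get $s_1$. Set $x'=\Pi_P(x-Ps_1)$.
> 2. Call at $(x',\rho_k)$ to get $\nu_k$ and $s_2$. Output $\nu_k$ and receive $(c_k,y_k)$.
> 3. Set $P_{k|k}^{-1}=P^{-1}+c_kc_k^T+aa^T/(4L)$.
> 4. Set $\hat x_{k|k}=\Pi_{P_{k|k}}\big(x+P_{k|k}(c_k(y_k-c_k^Tx)-\bar s)\big)$.
> 5. Set $\hat x_{k+1|k}=A_k\hat x_{k|k}$ and $P_{k+1|k}=A_kP_{k|k}A_k^T+Q_k$.

### 3.1 Computational complexity

Step 3 consists of two rank-one updates and costs $O(n^2)$. A projection $\Pi_P$ is needed only when its argument leaves the ball. It then takes one eigendecomposition and a scalar root search, and does not involve $g_k$. The matrix work per sample is thus $O(n^3)$, as in [1], and it is $O(n^2)$ when $A_k=I$ and the ball is inactive.

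The algorithm uses no values of $g_k$, does not need $N$, and requires no tuning of $\rho$. Its output is a proximal point, so it satisfies constraints exactly and retains the zeros produced by thresholding.

## 4 Regret analysis

The first result compares Algorithm 1 with every bounded state trajectory.

**Theorem 4.1.** *Suppose that, for all $k$:*

- *A1. $\|c_k\|\le1$ and $|y_k|\le1$;*
- *A2. $g_k$ is convex and $L$-Lipschitz, or is the indicator of a closed convex set meeting $\mathcal B$, where $L\ge3$;*
- *A3. $\|A_k\|\le1$ and $A_kA_k^T+Q_k\succ0$.*

*Then, for every sequence $u_k\in\mathcal B$ with $u_{k+1}=A_ku_k+Q_k^{1/2}\omega_k$, Algorithm 1 satisfies*

$$\begin{aligned}\sum_{k=0}^{N-1}\big(f_k(\nu_k)+g_k(\nu_k)-f_k(u_k)-g_k(u_k)\big)\le{}&2+\tfrac12\|u_0\|^2_{P_{0|-1}^{-1}}+\tfrac12\sum_{k=0}^{N-2}\|\omega_k\|^2\\&+4L\sum_{k=0}^{N-1}\log\frac{\det P_{k|k-1}}{\det P_{k|k}}.\end{aligned} \tag{6}$$

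**Proof.** See Appendix A. □

**Corollary 4.2.** *Let $A_k$ be orthogonal, $Q_k=qI$ and $P_{0|-1}=I/L$. Then the last sum in (6) is at most $n\log(1+2N/n)+\sqrt{qLnN(n+2N)}$. In particular, for a constant parameter,*

$$R(N)\le 2+L/2+4Ln\log(1+2N/n).$$

**Proof.** See Appendix A. □

Thus two iterations give logarithmic regret with the running covariance matrix. The case $A_k=I$, $q>0$ covers the random-walk parameter model of [1].

The main result removes Assumption A2 and describes the dependence on $m$. Define

$$\Psi_m=r+\min\Big\{\frac{\sqrt N}{m},\ \frac{\sqrt n}{m^{3/2}}\Big\}.$$

**Theorem 4.3.** *Let $N,n\ge2$ and $1\le r\le\min\{n,\sqrt N\}$. For arbitrary proper closed convex regularizers, the following hold.*

*(a) $\sqrt N/6\le R_1^\star\le C\sqrt N$.*

*(b) $R_m^\star\le C(r+\sqrt n)\log(nN)$ for every $m\ge2$.*

*(c) $\Psi_m/C\le R_m^\star\le C\,\Psi_m\log^{5/2}N$ for $2\le m\le(r-3)/2$.*

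*(d) $r/4\le R_m^\star\le Cr\log N$ for $m\ge Cr\log N$.*

*The lower bound in (a) holds for $4$-Lipschitz regularizers. The lower bound in (c) holds for one fixed polyhedral constraint on the state of a linear system with orthogonal dynamics.*

**Proof.** See Section 5 for the lower bounds and Appendix B for the upper bounds. □

The constants do not depend on the regularizers. A regret of order $\log N$ is unavoidable even for $n=1$ and $g_k=0$ [20]. For fixed $n\ge2$, the minimax regret is therefore $\Theta(\sqrt N)$ with one call and $\Theta(\log N)$ with any larger number of calls.

The next corollary identifies the number of calls needed for the rate $r\log N$ of exact minimization.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let*

$$m^\star=\min\big\{r,\ \sqrt N/r,\ (n/r^2)^{1/3}\big\}.$$

*If $m\ge C(1+m^\star)\log N$, then $R_m^\star\le Cr\log N$. If $1\le m\le m^\star/5$, then $R_m^\star\ge r\,m^\star/(Cm)$.*

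**Proof.** See Appendix B.7. □

One always has $m^\star\le\min\{n^{1/5},N^{1/4}\}$, with equality when $n=r^5$ and $N=r^4$. Up to logarithmic factors, $n^{1/5}$ iterations per sample are thus always sufficient and sometimes necessary.

## 5 Worst-case examples

We prove the lower bounds with three examples. The first two use Khintchine's inequality $\mathbb E|\xi_1+\dots+\xi_j|\ge\sqrt{j/2}$ for independent uniform signs. In the last two, the regularizers are specified while the learner runs, consistently with all earlier answers. Since the learner is deterministic, it behaves identically on the completed instance.

### 5.1 Regression without regularization

Take $g_k=0$. For each $i\le r$, use the $i$th coordinate vector as regressor for $r$ steps, with independent uniform signs as outputs. Let $Y_i$ be the sum of these outputs. Set $c_k=0$ after the first $r^2\le N$ steps.

The learner's expected loss is at least that of the zero vector. The vector with entries $u_i=\operatorname{sign}(Y_i)/\sqrt{2r}$ for $i\le r$, and zero otherwise, belongs to $\mathcal B$. On block $i$ it improves on the zero vector by at least $|Y_i|/\sqrt{2r}-1/4$, whose mean is at least $1/4$. Hence $R_m^\star\ge r/4$ for every $m$.

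### 5.2 One call in the plane

Only the first two coordinates are used. Let $c_k=(1,0)$ and $u^\pm=(0,\pm1)$, and draw independent uniform signs $\xi_k$.

Suppose that the call at step $k$ is $(p,\rho)$. Choose $\vartheta\in\{\pm1\}$ with $\vartheta p_1\ge0$, and let $t_k$ be the projection of $p_2$ onto $[-1,1]$. Put $\varsigma=\xi_k$ if $|p_2|\le1$, and $\varsigma=t_k$ otherwise. Answer the call as if the regularizer were $s^Tx$, where $s=(-\vartheta,\varsigma)/2$. The returned point is $\nu=p-s/\rho$.

Define

$$h^+(x)=\mathbf 1_{\{p_2\ge-1\}}(t_k-x_2-\vartheta x_1)_+,\qquad h^-(x)=\mathbf 1_{\{p_2\le1\}}(x_2-t_k-\vartheta x_1)_+ .$$

Both functions vanish at $\nu$, because $\vartheta\nu_1\ge1/(2\rho)=|\nu_2-p_2|$. They are nonnegative, so the answer is correct for both of the $4$-Lipschitz regularizers

$$g_k^\pm(x)=s^Tx+2h^\pm(x).$$

Also, $h^\pm(u^\pm)=0$.

Let $w$ be the learner's output, and choose $y_k\in\{\pm1\}$ with $y_kw_1\le0$. Then

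$$f_k(w)-f_k(u^\pm)\ge|w_1|,\qquad \varsigma(t_k-w_2)\le h^+(w)+h^-(w)+|w_1|,$$

and $\varsigma(t_k\mp1)\ge\xi_k(t_k\mp1)$. On the instance $g^\pm$, the regret of this step against $u^\pm$ is therefore at least

$$\tfrac12\xi_k(t_k\mp1)+2h^\pm(w)-\tfrac12\big(h^+(w)+h^-(w)\big).$$

Sum over $k$. Average the two instances, with weight $3/4$ on one for which $\mp\sum_k\xi_k\ge0$ and weight $1/4$ on the other. The terms in $h^\pm$ then have a nonnegative sum. So one of the instances has regret at least

$$\tfrac12\sum_k\xi_kt_k+\tfrac14\Big|\sum_k\xi_k\Big|.$$

Since $t_k$ depends only on earlier signs, the mean of this expression is at least $\sqrt{N/32}\ge\sqrt N/6$.

### 5.3 A fixed constraint on a moving state

Let $m\ge1$, $r\ge2m+3$ and $n\ge14m$, and put $N'=\min\{N,\lfloor n/(14m)\rfloor\}$. We construct orthogonal matrices $T_k$ and a cone

$$K=\{z:\ d_{k,t}^Tz\le0\ \text{ for all }k<N',\ 1\le t\le m+1\},$$

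whose normals $d_{k,t}$ are mutually orthogonal. The regularizer is $g_k(x)=g(T_kx)$, where $g$ is the indicator of $K$. The learner is told $T_k$ at the start of step $k$. A call at $x$ defines the *query* $T_kx$, and we count $T_k\nu_k$ as query number $m+1$.

Fix a subspace $E$ of dimension $2m+3$ and a unit vector $b\in E$. At the start of step $k<N'$, choose a subspace $E_k$ of the same dimension, orthogonal to $E$ and to all subspaces, vectors and queries of earlier steps. Let $T_k$ exchange $E$ and $E_k$ and fix their orthogonal complement. Put $b_k=T_kb$.

After query $t$ of step $k$, choose two unit vectors:

- $v_{k,t}\in E_k$, orthogonal to $b_k$, to the earlier $v_{k,j}$, and to the first $t$ queries of this step;
- $w_{k,t}$, orthogonal to $E,E_0,\dots,E_k$, to all earlier $w$'s, and to all queries so far.

The first choice imposes at most $2m+2$ conditions within $E_k$. All the objects together span at most $2m+3+N'(4m+5)\le n$ dimensions. Hence every choice is possible. Set

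$$d_{k,1}=b_k-w_{k,1}-v_{k,1},\qquad d_{k,t}=(w_{k,t-1}-v_{k,t-1})-(w_{k,t}+v_{k,t})\quad(t\ge2).$$

These vectors are mutually orthogonal, so the projection of $z$ onto $K$ is $z-\sum_d(d^Tz)_+\,d/\|d\|^2$. Query $t$ of step $k$ is orthogonal to every normal that comes after $d_{k,t}$. Each call can therefore be answered using only the normals already chosen.

As comparator take

$$u=\lambda\Big(b+\sum_{k,t}w_{k,t}\Big),\qquad \lambda=\big(1+N'(m+1)\big)^{-1/2}.$$

Then $\|u\|=1$, and $T_ku=\lambda(b_k+\sum_{j,t}w_{j,t})\in K$ for each $k<N'$.

The learner has infinite loss unless $z=T_k\nu_k$ lies in $K$. Sum the inequalities $d_{k,t}^Tz\le0$ over $t$, and use the fact that $z$ is orthogonal to $v_{k,m+1}$ and $w_{k,m+1}$. This gives

$$p_k^Tz\le0,\qquad p_k=b_k-2\sum_{t=1}^mv_{k,t}\in E_k.$$

On the other hand, $p_k^TT_ku=\lambda$ and $\|p_k\|=\sqrt{4m+1}$. Choose $c_k=T_k^Tp_k/\|p_k\|\in E$ and $y_k=1$. The regret of this step is at least

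$$\frac12-\frac12\Big(1-\frac{\lambda}{\|p_k\|}\Big)^2\ge\frac{\lambda}{2\sqrt{4m+1}}.$$

For $k\ge N'$, keep $T_k=T_{N'-1}$ and set $c_k=0$. Summing gives

$$R_m^\star\ge\frac{\sqrt{N'}}{2\sqrt{(m+2)(4m+1)}}\ge\frac{\sqrt{N'}}{8m}.$$

If $n<14m$, then $\sqrt n/m^{3/2}\le r$, and Section 5.1 suffices. Combining the two examples, we obtain

$$R_m^\star\ge\Psi_m/C\qquad\text{whenever } m\ge1 \text{ and } 2m+3\le r. \tag{7}$$

## 6 Conclusions

We have determined how regret depends on the number of proximal iterations per sample, for linear models with time-varying convex regularizers. The second iteration reduces the regret from $\sqrt N$ to $\log N$, and for common regularizers this needs only one additional scalar measurement in the Kalman filter. Further iterations are useful in strongly overparameterized problems, at the rate given in Theorem 4.3.

The upper bounds apply in particular to a fixed regularizer on a constant parameter. The lower bounds that depend on $m$ require the regularizer to change or the state to move, and they concern deterministic learners. The learners of Appendix B use integrals of log-concave densities; they are economical in calls, but we make no claim about their arithmetic cost. The logarithmic gaps, the transition between $m\approx r/2$ and $m\approx r\log N$, and the extension to nonlinear models and non-convex regularizers are not settled here.

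## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

Fix $k$, and write $H=P^{-1}$ and $H_+=P_{k|k}^{-1}$. The estimate $\hat x_{k|k}$ minimizes over $\mathcal B$ the quadratic function

$$J(u)=\tfrac12\|u-x\|_H^2+f_k(u)+\bar s^T(u-x')-\tfrac12a^T(x'-x)+\frac{(a^T(u-x))^2}{8L},$$

whose Hessian is $H_+$. By (5), every $u\in\mathcal B$ satisfies

$$\min_{\mathcal B}J+\tfrac12\|u-\hat x_{k|k}\|_{H_+}^2\le J(u)\le\tfrac12\|u-x\|_H^2+f_k(u)+g_k(u)-\tilde g_k(x'). \tag{A.1}$$

Next we bound $\min_{\mathcal B}J$ from below. The point $x'$ minimizes $s_1^Tz+\frac12\|z-x\|_H^2$ over $\mathcal B$. Use its optimality and the convexity of $f_k$, with $\ell=\nabla f_k(x')$. For $z\in\mathcal B$ this gives

$$J(z)-f_k(x')\ge\tfrac12\|x'-x\|_H^2-\tfrac12a^T(x'-x)+\tfrac12\|z-x'\|_H^2+(\ell+a/2)^T(z-x').$$

Put $\tau=\|c_k\|_P^2+\|a\|_P^2/(4L)$. Completing the squares and using $\|\ell\|_P\le2\|c_k\|_P$, the right side is at least

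$$-\tfrac38\|a\|_P^2-\|\ell\|_P^2\ge-\tfrac32L\tau.$$

Since $x,x',z\in\mathcal B$, it is also at least $-4L-4\ge-6L$. Moreover, $\frac32\min\{\tau,4\}\le4\log(1+\tau)$ and $1+\tau\le\det H_+/\det H$. Thus

$$\min_{\mathcal B}J\ge f_k(x')-4L\log(\det H_+/\det H).$$

Together with (A.1) and with (4) at $x'$, this bounds the regret of step $k$ against $u_k$ by

$$\tfrac12\|u_k-\hat x_{k|k-1}\|_H^2-\tfrac12\|u_k-\hat x_{k|k}\|_{H_+}^2+4L\log\frac{\det H_+}{\det H}+\frac1{(k+1)^2}.$$

Any matrix $F$ of full row rank satisfies $\|Fz\|^2_{(FF^T)^{-1}}\le\|z\|^2$. Taking $F=[A_kP_{k|k}^{1/2}\ \ Q_k^{1/2}]$ gives

$$\|u_{k+1}-\hat x_{k+1|k}\|^2_{P_{k+1|k}^{-1}}\le\|u_k-\hat x_{k|k}\|_{H_+}^2+\|\omega_k\|^2.$$

Assumption A3 keeps $\hat x_{k+1|k}$ in $\mathcal B$. Summing over $k$ proves (6). □

For the corollary, let $h_{k,i}$ be the eigenvalues of $P_{k|k}^{-1}$. The prediction step changes them to $h_{k,i}/(1+qh_{k,i})$. The correction step raises the trace by at most $1+L\le2L$. Hence

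$$\operatorname{tr}P_{N|N-1}^{-1}+\sum_{k,i}\frac{qh_{k,i}^2}{1+qh_{k,i}}\le L(n+2N).$$

The last sum in (6) equals

$$\log\det\big(P_{N|N-1}^{-1}/L\big)+\sum_{k,i}\log(1+qh_{k,i}).$$

The first term is at most $n\log(1+2N/n)$, by the arithmetic–geometric mean inequality. The second is at most $\sqrt{qLnN(n+2N)}$, by $\log(1+t)\le t/\sqrt{1+t}$ and the Cauchy–Schwarz inequality. □

## Appendix B. Upper bounds in Theorem 4.3

All the learners below share one structure. At step $k$ they use their calls to build a convex lower bound $\hat g_k\le g_k$. They then output a point whose cost is close to a soft minimum of $\hat g_k$.

We use two known facts.

1. If a probability density on a convex set is proportional to $e^{-V}$, and $V-\frac12\|\cdot\|_M^2$ is convex with $M\succ0$, then its covariance is at most $M^{-1}$. Marginals of log-concave functions are log-concave [21].
2. A centered log-concave real variable $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t\sigma)\le e^{1-t}$ [22, Section 5].

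The second fact implies that, for a universal constant $C_0\ge1$,

$$\Pr(Y\ge\sigma/10)\ge\tfrac14,\qquad \mathbb Ee^{-2Y}\le e^{2C_0\sigma^2}\ \text{ if }\sigma\le1/C_0. \tag{B.1}$$

Fix the universal constants

$$\gamma=4C_0,\qquad\theta=\frac1{8\gamma},\qquad\sigma_0=\frac1{180C_0},\qquad\varepsilon_0=\frac8\theta.$$

### B.1 Reduction to a single step

Let $\varepsilon\ge\varepsilon_0$ and $\beta>0$ be parameters. All calls will use $\rho\ge4$.

First suppose that a call at a point $x$ with $\|x\|\le2$ returns $\nu$ with $d=\|\nu-x\|\ge5$. For every $u\in\mathcal B$,

$$g_k(u)-g_k(\nu)\ge\rho(x-\nu)^T(u-\nu)\ge4d(d-3)\ge\tfrac12(d+3)^2\ge f_k(\nu).$$

The learner then outputs $\nu$, has nonpositive regret at this step, and discards the step. All sums below omit discarded steps. In the remaining steps, calls with $\|x\|\le2$ have $\|s\|\le5\rho$.

Define

$$V_k(u)=\frac\varepsilon2\|u\|^2+\sum_{j<k}\big(f_j(u)+\hat g_j(u)\big),\qquad H_k=\varepsilon I+\sum_{j<k}c_jc_j^T.$$

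We drop the index $k$ within a step. Let $\pi$ be the distribution on $\mathcal B$ with density proportional to $e^{-\beta V/2}$. Denote its mean by $\mu$ and its covariance by $\Sigma$. For a finite convex function $\varphi$, define the soft minimum

$$S(\varphi)=-\frac1\beta\log\mathbb E_\pi e^{-\beta\varphi}.$$

It is monotone in $\varphi$. Let $\pi_\varphi$ be the distribution proportional to $e^{-\beta\varphi}\pi$, and let $\mu_\varphi$ be its mean. By the first fact above, every $\pi_\varphi$ has covariance at most $(2/\beta)H^{-1}$.

If $l$ is affine with slope $s$, the second derivative of $t\mapsto S(tl)$ is therefore at least $-2\|s\|^2_{H^{-1}}$. Thus

$$S(l)\ge l(\mu)-\|s\|_{H^{-1}}^2. \tag{B.2}$$

By the Gibbs variational principle, $S(\varphi)$ is the minimum of $\mathbb E_{\pi'}\varphi+\mathrm{KL}(\pi'\|\pi)/\beta$ over distributions $\pi'$, attained at $\pi_\varphi$. In particular, $\mathrm{KL}(\pi_\varphi\|\pi)/\beta\ge S(l)-l(\mu_\varphi)$ for every affine $l$. Using (B.2) and optimizing the slope gives

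$$S(\varphi)\ge\mathbb E_{\pi_\varphi}\varphi+\tfrac14\|\mu_\varphi-\mu\|_H^2\ge\min_{z\in\mathcal B}\Big(\varphi(z)+\tfrac14\|z-\mu\|_H^2\Big). \tag{B.3}$$

Assign to the point $\nu$ returned by a call at $(x,\rho)$ the *price*

$$e_\rho(x)+4/\rho+\theta\|x-\mu\|_H^2. \tag{B.4}$$

**Lemma B.1.** *Suppose that at every retained step the output has price at most $S(\hat g)+\delta$, where $\delta\ge0$. Suppose also that $V_N$ is $G$-Lipschitz on $\mathcal B$, with $G\ge1$. Then*

$$R(N)\le\frac\varepsilon2+1+\frac{2n}\beta\log(2G)+N\delta+C\min\Big\{\frac N\varepsilon,\ r\log N\Big\}. \tag{B.5}$$

*The same holds if the price is replaced by $g(\nu)+\theta\|\nu-\mu\|_H^2$.*

**Proof.** Let $\ell=\nabla f(\mu)=(c^T\mu-y)c$, where $|c^T\mu-y|\le2$. For any $x$, with $d=\|\nu-x\|$,

$$\begin{aligned}f(\nu)&\le f(\mu)+\ell^T(x-\mu)+\|x-\mu\|^2+2d+d^2\\&\le f(\mu)+\tfrac2\theta\|c\|^2_{H^{-1}}+\theta\|x-\mu\|_H^2+2d+d^2.\end{aligned}$$

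For the price (B.4), use $2d+d^2\le\rho d^2/2+4/\rho$. For the other price, take $x=\nu$. Applying (B.2) to the tangent of $f$ at $\mu$ gives $S(f)\ge f(\mu)-4\|c\|_{H^{-1}}^2$. In both cases, therefore,

$$f(\nu)+g(\nu)\le S(f)+S(\hat g)+\delta+\tfrac3\theta\|c\|_{H^{-1}}^2.$$

Put

$$W_k=-\frac2\beta\log\Big(\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}e^{-\beta V_k/2}\Big).$$

Then $W_0\ge0$, and the Cauchy–Schwarz inequality gives $W_{k+1}-W_k\ge S(f)+S(\hat g)$.

Fix $u\in\mathcal B$ and let $\alpha=1/(2G)$. The set $(1-\alpha)u+\alpha\mathcal B$ has relative volume $\alpha^n$, and on it $V_N\le V_N(u)+1$. Hence

$$W_N\le V_N(u)+1+(2n/\beta)\log(2G).$$

Finally, $\|c_k\|^2_{H_k^{-1}}$ is at most $1/\varepsilon$ and at most $2\log(\det H_{k+1}/\det H_k)$. The latter terms sum to at most $2r\log(1+N)$. Summing over $k$ and using $\hat g_k\le g_k$ proves (B.5). □

A call gives the tangent $l(u)=e_\rho(x)+s^T(u-x)$ and the stronger lower bound

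$$l(u)+\frac{\|s\|^2}{2\rho}=g(\nu)+s^T(u-\nu)\le g(u). \tag{B.6}$$

In Sections B.2–B.5, $\hat g$ is the maximum of the bounds (B.6) collected during the step, and the learner outputs the point of lowest price. All calls there have $\|x\|\le2$, so we can take $G=\varepsilon+N(2+5\rho_{\max})$, where $\rho_{\max}$ is the largest penalty used. This bound does not depend on $\beta$. By “$\beta$ large” we mean $\beta\ge2n\log(2G)$. We also put $\bar\rho=N+\varepsilon$.

### B.2 One call

Call at $(\mu,\varepsilon/4)$. By (B.2) and (B.6),

$$\text{price}-S(\hat g)\le\frac{16-\|s\|^2}{\varepsilon}. \tag{B.7}$$

With $\varepsilon=\varepsilon_0\sqrt N$ and $\beta$ large, Lemma B.1 gives $R_1^\star\le C\sqrt N$.

### B.3 Two calls

For an affine function $l$, let $\sigma(l)$ be the standard deviation of $\beta l$ under $\pi$. The next lemma shows that a kink near the mean raises the soft minimum by an amount of first order in $\sigma$.

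**Lemma B.2.** *Let $l,l'$ be affine, with $\sigma(l)\le1/C_0$, and put $\kappa=\sigma(l'-l)$. Then $\beta S(l)\ge\beta l(\mu)-C_0\sigma(l)^2$. If also $\beta(l-l')(\mu)\le\kappa/20$, then*

$$\beta S(\max\{l,l'\})\ge\beta l(\mu)-C_0\sigma(l)^2+\frac{\min\{\kappa,1\}}{90}.$$

**Proof.** The first claim follows from (B.1) and Jensen's inequality. It implies the second when $\kappa=0$. For $\kappa>0$, (B.1) shows that $\beta(l'-l)\ge\kappa/20$ with probability at least $1/4$. Therefore

$$\mathbb E_\pi e^{-2\beta(l'-l)_+}\le1-\tfrac14(1-e^{-\kappa/10})\le e^{-\min\{\kappa,1\}/45}.$$

Write $\max\{l,l'\}=l+(l'-l)_+$, and apply the Cauchy–Schwarz inequality and (B.1). □

Take $\varepsilon=\varepsilon_0\sqrt n$ and $\beta=\sigma_0^2\varepsilon/128$. The first call is at $(\mu,\bar\rho)$. Let $l_1$ be its tangent, with slope $s_1$, and put $\sigma=\sigma(l_1)$. The second call depends on $\sigma$. We denote its tangent by $l_2$ and its slope by $s_2$.

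*Case 1: $\sigma\le\sigma_0$.* Call at $(x,\bar\rho)$, where $x=\mu-\gamma\beta\Sigma s_1$. Since $\Sigma\preceq I$ and $\Sigma\preceq(2/\beta)H^{-1}$,

$$\|x-\mu\|\le\gamma\sigma\le1,\qquad\beta\|x-\mu\|_H^2\le2\gamma^2\sigma^2,\qquad\beta l_1(x)=\beta l_1(\mu)-\gamma\sigma^2.$$

Suppose first that $\beta l_2(x)\le\beta l_1(\mu)-\gamma\sigma^2/2$. The price of the second call then satisfies

$$\beta(\text{price}-4/\bar\rho)\le\beta l_1(\mu)-\tfrac12\gamma\sigma^2+2\theta\gamma^2\sigma^2=\beta l_1(\mu)-C_0\sigma^2\le\beta S(\hat g).$$

Otherwise, $D=\beta(l_2-l_1)$ satisfies $D(x)>\gamma\sigma^2/2$. Convexity of $e_{\bar\rho}$ gives $D(\mu)\le0$. With $\kappa=\sigma(l_2-l_1)$, the Cauchy–Schwarz inequality gives $D(x)-D(\mu)\le\gamma\sigma\kappa$. It follows that

$$\kappa\ge\sigma/2,\qquad -D(\mu)\le\gamma\sigma\kappa\le\kappa/20.$$

Lemma B.2 now yields

$$\beta S(\hat g)\ge\beta l_1(\mu)-C_0\sigma^2+\sigma/180\ge\beta l_1(\mu).$$

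So the first call has price at most $S(\hat g)+4/\bar\rho$.

*Case 2: $\sigma>\sigma_0$.* Call at $(\mu,\varepsilon/4)$. If $\|s_2\|\ge4$, the price of this call is at most $S(\hat g)$, by (B.7).

Otherwise $\sigma(l_2)\le4\sqrt{2\beta/\varepsilon}=\sigma_0/2$, so $\sigma(l_1-l_2)\ge\sigma_0/2$. Monotonicity of the envelope in $\rho$ gives $l_2(\mu)\le l_1(\mu)$. Lemma B.2, with $l=l_2$ and $l'=l_1$, yields

$$\beta S(\hat g)\ge\beta l_2(\mu)-\tfrac14C_0\sigma_0^2+\frac{\sigma_0}{180}=\beta l_2(\mu)+\tfrac34C_0\sigma_0^2.$$

The price of the second call, multiplied by $\beta$, is $\beta l_2(\mu)+\sigma_0^2/8$, which is smaller.

In both cases Lemma B.1 applies with $\delta=4/N$. Hence

$$R_2^\star\le C(r+\sqrt n)\log(nN). \tag{B.8}$$

### B.4 Accelerated calls

We apply the accelerated method of [17] to the envelope. For an integer $M\ge1$, put

$$\rho=\frac{\theta\varepsilon M^2}2,\qquad\psi(z)=\theta\|z-\mu\|_H^2,\qquad\alpha_t=\frac{2t}{M(M+1)},\qquad\Gamma_t=\sum_{i=1}^t\alpha_i.$$

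Then $\Gamma_M=1$ and $\rho\alpha_t^2\le2\theta\varepsilon\Gamma_t$.

Start from $z_0=w_0=\mu$ and $F_0=\psi$. For $t=1,\dots,M$, call at $(x_t,\rho)$, where

$$x_t=(\Gamma_{t-1}w_{t-1}+\alpha_tz_{t-1})/\Gamma_t.$$

With the resulting tangent $l_t$, set

$$F_t=F_{t-1}+\alpha_t(l_t+\psi),\qquad z_t=\arg\min_{\mathcal B}F_t,\qquad w_t=(\Gamma_{t-1}w_{t-1}+\alpha_tz_t)/\Gamma_t.$$

We claim that $F_t(z_t)\ge\Gamma_t(e_\rho+\psi)(w_t)$. This holds for $t=0$. For the inductive step, use the $2\theta\varepsilon$-strong convexity of $F_{t-1}$, the bound $l_t\le e_\rho$, and the identity $w_t-x_t=\alpha_t(z_t-z_{t-1})/\Gamma_t$:

$$\begin{aligned}F_t(z_t)&\ge\Gamma_{t-1}(l_t+\psi)(w_{t-1})+\alpha_t(l_t+\psi)(z_t)+\theta\varepsilon\|z_t-z_{t-1}\|^2\\&\ge\Gamma_t\Big((l_t+\psi)(w_t)+\frac\rho2\|w_t-x_t\|^2\Big)\\&\ge\Gamma_t(e_\rho+\psi)(w_t).\end{aligned}$$

Since $F_M\le\hat g+2\psi$ and $2\theta\le1/4$, inequality (B.3) gives $F_M(z_M)\le S(\hat g)$. A final call at $(w_M,\rho)$ therefore satisfies

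$$\text{price}\le S(\hat g)+\frac8{\theta\varepsilon M^2}. \tag{B.9}$$

Take $M=m-1$, $\varepsilon=\varepsilon_0\max\{1,\sqrt N/M\}$ and $\beta$ large. Lemma B.1 gives

$$R_m^\star\le C\big(r\log N+\sqrt N/m\big),\qquad m\ge2. \tag{B.10}$$

### B.5 Closing the gap by cutting planes

Suppose $m\ge20\log N+8$. Put

$$M=\lfloor(m-1)/2\rfloor,\qquad\varepsilon=\varepsilon_0\max\{1,\sqrt{n/M^3}\},\qquad\beta=\theta\varepsilon M^3/80\ge1.$$

Run the $M+1$ calls of Section B.4. Define the scaled gap

$$\Delta=\beta\big(\text{lowest price so far}-4/\bar\rho-S(\hat g)\big).$$

By (B.9), at this point $\Delta\le M/10$. Now make $M$ further calls, each at $(\mu_{\hat g},\bar\rho)$ for the current $\hat g$. The gap never increases. We show that it decreases quickly while it is positive.

Let $l$ be the new tangent and let $D=\beta(l-\hat g)$. Probabilities and means below refer to $\pi_{\hat g}$. Let $\Delta'$ be the gap after recording the new price, but before updating $\hat g$. By (B.3) and $\theta\le1/4$,

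$$\Delta'\le\min\{\Delta,\ \mathbb ED\}.$$

The function $D$ is concave. Hence $p(t)=\Pr(D\ge t)$ is log-concave, being a marginal of a log-concave function. Also, $\Pr(p(D)\le t)\le t$ for $t\in[0,1]$. Jensen's inequality gives

$$\log p(\mathbb ED)\ge\mathbb E\log p(D)\ge-1,$$

which is a form of Grünbaum's inequality. If $\Delta'>0$, updating $\hat g$ therefore raises $\beta S(\hat g)$ by at least

$$-\log\mathbb Ee^{-(D)_+}\ge\frac{1-e^{-\Delta'}}e\ge\frac{\min\{\Delta',1\}}5.$$

The map $t\mapsto t-\min\{t,1\}/5$ is increasing. After $\lceil M/2\rceil$ calls we thus have $\Delta\le1$. The remaining $\lfloor M/2\rfloor\ge5\log N$ calls bring it down to at most $1/N$. Lemma B.1, with $\delta=5/N$, gives

$$R_m^\star\le C\big(r+\sqrt n/m^{3/2}\big)\log(nmN),\qquad m\ge20\log N+8. \tag{B.11}$$

### B.6 Many calls

Take $\varepsilon=\varepsilon_0$ and $\rho=\varepsilon/4$. Write $H/4=\rho I+UU^T$, where $U\in\mathbb R^{n\times r}$ and $\|U\|^2\le N$. For $w\in\mathbb R^r$, define

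$$D(w)=\tfrac12\|w\|^2-\min_z\Big(g(z)+\frac\rho2\|z-\mu\|^2+w^TU^T(z-\mu)\Big).$$

The call at $(\mu-Uw/\rho,\rho)$ returns the minimizer $\nu(w)$. It therefore gives $D(w)$ and $\nabla D(w)=w-U^T(\nu(w)-\mu)$. The function $D$ is $1$-strongly convex, and its gradient is $(1+N)$-Lipschitz.

Make the first call with $w=0$. Unless the step is discarded, $\|\nabla D(0)\|\le5\sqrt N$. The minimizer of $D$ then lies in the ball of radius $5\sqrt N$, on which $D$ varies by $O(N^2)$.

After $t$ evaluations, the center-of-gravity method has error at most $(1-1/e)^{t/r}$ times this variation [23, Theorem 2.1]. With $O(r\log N)$ calls it finds a point $w$ in the ball with error at most $1/(4N^3)$, and hence with $\|\nabla D(w)\|\le1/N$.

Output $\nu=\nu(w)$ and take $\hat g(u)=g(\nu)+s^T(u-\nu)$, where

$$s=-\rho(\nu-\mu)-Uw=-\tfrac14H(\nu-\mu)-U\nabla D(w)\in\partial g(\nu).$$

Put $d=\|\nu-\mu\|_H$. Since $\|U\nabla D(w)\|_{H^{-1}}\le1/N$, inequality (B.2) gives

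$$S(\hat g)\ge g(\nu)+\frac{d^2}4-\frac dN-\Big(\frac d4+\frac1N\Big)^2\ge g(\nu)+\frac{d^2}8-\frac{10}{N^2}.$$

Nonexpansiveness of the proximal map gives $\|s\|\le5\rho+10N$, so $G$ is again bounded independently of $\beta$. Apply Lemma B.1 with the second price and $\beta$ large. This proves $R_m^\star\le Cr\log N$ for $m\ge Cr\log N$.

### B.7 Completion of the proofs

Sections B.2, B.3 and B.6 prove the upper bounds in parts (a), (b) and (d) of Theorem 4.3.

For part (c), if $n\ge mN$, the minimum in $\Psi_m$ is $\sqrt N/m$ and (B.10) applies. Otherwise $\log(nmN)\le C\log N$, because $m\le r\le\sqrt N$. If $m\ge20\log N+8$, use (B.11). For smaller $m$, use (B.8) together with $\sqrt n\le C(\sqrt n/m^{3/2})\log^{3/2}N$. This proves the theorem. □

For the first claim of Corollary 4.4, note that $R_m^\star$ is nonincreasing in $m$. If $m^\star=r$, use part (d). If $m^\star=\sqrt N/r$, use (B.10). In the remaining case $n\le r^5\le N^{5/2}$, and (B.11) with $\lceil m^\star+20\log N+8\rceil$ calls gives $Cr\log N$.

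For the second claim, $1\le m\le m^\star/5$ implies $2m+3\le r$. Both $\sqrt N/m$ and $\sqrt n/m^{3/2}$ are then at least $rm^\star/m$, so (7) gives the result. □
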